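# TANGENT CONE CHAIN RULES AND THE RECURRENT CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contingent and adjacent cones obey chain rules under conditions on their convex kernels. We extend these rules, in all normed spaces, to a pair of intermediate cones attached to any shift-invariant filter of dyadic scales. For closed sets in finite dimensions we prove a converse: every closed cone between the adjacent and contingent cones that obeys the adjacent cone's chain rule lies in one of the filter cones, and equals it on epigraphs of Lipschitz functions. There are $2^{\mathfrak c}$ maximal cones of this kind, and none is Borel. Among those determined by tangent sets, however, there is a largest. It is the intersection of the uniformly recurrent tangent sets, and it can be strictly larger than the adjacent cone.

**Keywords.** Adjacent cone; Chain rule; Contingent cone; Convex kernel; Tangent set; Uniform recurrence.

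**2020 Mathematics Subject Classification.** 49J53, 49J52, 37B20.

## 1. INTRODUCTION

Let $S$ be a subset of a real normed space, let $x\in S$, and let $d_S$ be the distance function of $S$. The contingent and adjacent cones to $S$ at $x$ are

$$T(S,x)=\{v \mid \liminf_{t\to0^+}d_S(x+tv)/t=0\},\qquad A(S,x)=\{v \mid \lim_{t\to0^+}d_S(x+tv)/t=0\}.$$

For set-valued mappings $H$ and $G$, Ward [16, Theorem 2.4] proves the following inclusions between the cones to their graphs:

$$A(G)\circ T(H)\subset T(G\circ H),\qquad T(G)\circ A(H)\subset T(G\circ H), \tag{1.1}$$

$$A(G)\circ A(H)\subset A(G\circ H). \tag{1.2}$$

His hypotheses involve the convex kernels of these cones, as in [11]. Rules of the same form are known under regularity and transversality assumptions [2, 5, 8]. In all of them the contingent cone may be used for one factor, and the adjacent cone is needed for the others. This raises a question about the cones rather than the hypotheses. Which other cones obey (1.2), and is there a largest one?

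Write $N_\varepsilon(v)$ for the open ball about $v$. A vector $y$ is *hypertangent* to $S$ at $x$ if, for some $\varepsilon>0$, we have $x'+tN_\varepsilon(y)\subset S$ for all $x'\in S\cap N_\varepsilon(x)$ and $0<t<\varepsilon$.

**Definition 1.1.** A *chain cone* is a rule $R$ that assigns a closed cone $R(S)$ to each closed set $S\subset\mathbb R^n$ containing $0$, for all $n\ge0$, in such a way that:

(a) $A(S,0)\subset R(S)\subset T(S,0)$;

(b) $R(G)\circ R(H)\subset R(G\circ H)$ whenever the three graphs are closed, the graphs of $G$ and $H$ contain $0$, and some vector $(0,z)$ is hypertangent to the graph of $G$ at $0$.

The hypothesis in (b) implies Ward's hypothesis for (1.2), so $A$ is a chain cone. The next definition gives a larger one.

**Definition 1.2.** The *recurrent cone* $M(S,x)$ consists of the vectors $v$ with the following property. For all $\varepsilon>0$ and $K>1$ there is $K'>1$ such that every interval $[a,K'a]\subset(0,1]$ contains an interval $[b,Kb]$ on which $d_S(x+tv)<\varepsilon t$.

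A *tangent set* of a closed set $S\subset\mathbb R^n$ at $0$ is a Painlevé–Kuratowski limit of sets $S/t_j$ with $t_j\to0^+$ (see [4]). We say that $R$ is *determined by tangent sets* if $R(S)=R(S')$ whenever $S$ and $S'$ have the same tangent sets. Both classical cones have this property: $A$ is the intersection of the tangent sets, and $T$ is their union.

**Theorem 1.3.**

(a) *Every chain cone is contained in a maximal one. There are exactly $2^{\mathfrak c}$ maximal chain cones, and their intersection is $M$.*

(b) *$M$ is a chain cone determined by tangent sets, and it contains every other such chain cone.*

The difference between $M$ and $A$ is not confined to a negligible set of scales. In Example 5.3 a set has the same recurrent cone as a half-line, although it omits the interiors of more than 99 percent of the dyadic intervals.

Several of the tools have a history. Tangent cones obtained by varying quantifiers are studied in [15], limits along filters are applied to tangency in [7], and derivates along general systems of sets are treated in [14]. The facts about thick and syndetic sets that we use are standard [1, 9], and we include their short proofs. The gluing in Lemma 4.2 adapts the method by which chain recurrent systems are realized as limit sets, in dynamics [6] and for subharmonic functions [3]. We know of no earlier classification of the cones that obey (1.2).

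In §2 we extend (1.1) and (1.2) to filters of scales. In §3 we show that filters account for all maximal chain cones and prove Theorem 1.3(a). Part (b) is proved in §4. In §5 we apply the recurrent cone to compositions with isotone functions and to a multiplier rule.

Products of normed spaces, including $\mathbb R^n$, carry the maximum norm. We identify a mapping with its graph, and we omit base points when they are clear or equal to $0$. We put $\mathbb N=\{0,1,2,\dots\}$ and $J_k=[2^{-k-1},2^{-k}]$. For $L\subset\mathbb N$ and $j\in\mathbb Z$, let

$$L+j=\{k\in\mathbb N\mid k-j\in L\},\qquad S_L=\{0\}\cup\bigcup_{k\in L}J_k .$$

## 2. CHAIN RULES ALONG A FILTER OF SCALES

**Definition 2.1.** An *invariant filter* is a proper filter $\mathcal F$ on $\mathbb N$ that contains the cofinite sets and all translates $L+j$ of its members. A property of $t>0$ holds *eventually* if, for some $L\in\mathcal F$, it holds whenever $t\in J_k$ and $k\in L$. It holds *frequently* if its negation does not hold eventually.

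The conjunction of two eventual properties is eventual. The conjunction of an eventual and a frequent property is frequent. Neither notion is affected by replacing $t$ with $\lambda t$, because $\bigcap_{|j|\le m}(L+j)\in\mathcal F$ for all $L\in\mathcal F$ and all $m$. We write $\limsup_{\mathcal F}$ and $\liminf_{\mathcal F}$ for the corresponding limits in $t$.

**Definition 2.2.** For $x\in S$, define

$$A_{\mathcal F}(S,x)=\{v\mid \limsup\nolimits_{\mathcal F}d_S(x+tv)/t=0\},$$

$$T_{\mathcal F}(S,x)=\{v\mid \liminf\nolimits_{\mathcal F}d_S(x+tv)/t=0\}.$$

Let $IA_{\mathcal F}(S,x)$, respectively $IT_{\mathcal F}(S,x)$, be the set of $v$ such that for some $\varepsilon>0$ the inclusion $x+tN_\varepsilon(v)\subset S$ holds eventually, respectively frequently. For $R=A_{\mathcal F}$ or $T_{\mathcal F}$, define the kernels

$$R^\infty=\{y\mid y+R\subset R\},\qquad IR^\infty=\{y\mid y+R\subset IR\}.$$

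All these sets are invariant under multiplication by positive scalars. The cones $A_{\mathcal F}$ and $T_{\mathcal F}$ are zero sets of Lipschitz functions of $v$, so they are closed, and

$$A\subset A_{\mathcal F}\subset T_{\mathcal F}\subset T .$$

For the cofinite filter, Definition 2.2 gives the cones of [16]. In that case the next result is Ward's theorem, and our proof follows his.

**Theorem 2.3.** *Let $X,Y,Z$ be real normed spaces, $H:X\rightrightarrows Y$, $G:Y\rightrightarrows Z$, $y\in H(x)$ and $z\in G(y)$. Let $(R_1,R_2,R_3)$ be one of*

$$(A_{\mathcal F},T_{\mathcal F},T_{\mathcal F}),\qquad (T_{\mathcal F},A_{\mathcal F},T_{\mathcal F}),\qquad (A_{\mathcal F},A_{\mathcal F},A_{\mathcal F}).$$

*If $IR_1^\infty(G)\circ R_2^\infty(H)\neq\emptyset$ or $R_1^\infty(G)\circ IR_2^\infty(H)\ne\emptyset$, then*

$$R_1(G)\circ R_2(H)\subset R_3(G\circ H).$$

*Proof.* The two hypotheses are symmetric under inversion of the mappings, so assume the first. Take $(a,b)\in R_2^\infty(H)$ and $(b,c)\in IR_1^\infty(G)$. Let $(d,s)\in R_2(H)$ and $(s,r)\in R_1(G)$. For $\lambda>0$ put $(d',s',r')=(d,s,r)+\lambda(a,b,c)$. Then $(d',s')\in R_2(H)$ and $(s',r')\in IR_1(G)$.

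For each small $\varepsilon>0$, consider the conditions

$$\operatorname{gph}H\cap\big((x,y)+tN_\varepsilon(d',s')\big)\neq\emptyset,\qquad (y,z)+tN_\varepsilon(s',r')\subset\operatorname{gph}G .$$

They hold together eventually if $R_3=A_{\mathcal F}$, and frequently if $R_3=T_{\mathcal F}$. When both hold, $z+tr'\in(G\circ H)(x+td'')$ for some $d''\in N_\varepsilon(d')$. Hence $(d',r')\in R_3(G\circ H)$. Now let $\lambda\to0^+$ and use the closedness of $R_3$. □

A hypertangent vector $w$ belongs to $IA_{\mathcal F}^\infty(S,x)$. Indeed, let $v\in A_{\mathcal F}(S,x)$, and let $\varepsilon$ be as in the definition of hypertangency. Eventually $x+tv'\in S$ for some $v'\in N_{\varepsilon/2}(v)$, and for small such $t$ we have $x+tN_{\varepsilon/2}(v+w)\subset S$. Since $0\in A_{\mathcal F}^\infty(H)$, Theorem 2.3 shows that **every $A_{\mathcal F}$ is a chain cone**.

We record two formulas. If $f$ is Lipschitz, the distance from $(z,s)$ to $\operatorname{epi}f$ is comparable to $\max\{f(z)-s,0\}$. Therefore

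$$(v,r)\in A_{\mathcal F}(\operatorname{epi}f,(x,f(x)))\iff\limsup\nolimits_{\mathcal F}\frac{f(x+tv)-f(x)}t\le r, \tag{2.1}$$

and the same holds for $T_{\mathcal F}$ with $\liminf_{\mathcal F}$. Next, if $k\notin L$, the midpoint $t$ of $J_k$ satisfies $d_{S_L}(t)\ge t/3$. Therefore

$$L\in\mathcal F\iff1\in A_{\mathcal F}(S_L)\iff(1,0)\in A_{\mathcal F}(\operatorname{epi}d_{S_L}). \tag{2.2}$$

In particular, $A_{\mathcal F}\subset A_{\mathcal G}$ if and only if $\mathcal F\subset\mathcal G$.

A set $L\subset\mathbb N$ is *thick* if it contains arbitrarily long intervals. It is *thickly syndetic* if for every $m$ there is $p$ such that any $p$ consecutive elements of $\mathbb N$ include $m$ consecutive elements of $L$. The thickly syndetic sets form an invariant filter $\mathcal S$. To check closure under intersections, choose $p$ for the first set, and use this $p$ as the value of $m$ for the second set.

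A property holds eventually for $\mathcal S$ exactly when

$$\forall K>1\ \ \exists K'>1:\ \text{each }[a,K'a]\subset(0,1]\text{ contains some }[b,Kb]\text{ on which it holds.} \tag{2.3}$$

Thus $M=A_{\mathcal S}$. We put $P=T_{\mathcal S}$. Then $A\subset M\subset P\subset T$, and Theorem 2.3 gives all three of Ward's rules for the pair $(M,P)$.

## 3. CLASSIFICATION OF CHAIN CONES

In this section and the next, the spaces are finite dimensional and all base points are $0$. Definition 1.1 does not assume that $R$ preserves inclusions or depends only on the behavior of a set near $0$. The following lemma derives the comparison principle that we need from the chain rule.

**Lemma 3.1.** *Let $R$ be a chain cone and let $u_i\in R(S_i)$, $i=1,\dots,k$. Let $g$ be Lipschitz with $g(0)=0$. Suppose that for some $C\ge0$,*

$$g(tw)-t\rho\le C\max_i d_{S_i}(tu_i)\quad\text{for all small }t>0 .$$

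*Then $(w,\rho)\in R(\operatorname{epi}g)$.*

*Proof.* First let $k=1$. Regard $S_1$ as the graph of a mapping $H$ on $\mathbb R^0$, and define

$$G(y)=\{(z,s)\mid s\ge g(z)-Cd_{S_1}(y)\}.$$

The graph of $G\circ H$ is $\operatorname{epi}g$. The graph of $G$ is the epigraph of a Lipschitz function, so $(0,(0,1))$ is hypertangent to it. By hypothesis, $(u_1,(w,\rho))\in A(G)\subset R(G)$. The chain rule gives the conclusion.

For general $k$, put $E_i=\operatorname{epi}d_{S_i}$. The case just proved gives $(u_i,0)\in R(E_i)$. A product $S\times S'$ is the graph of a composition through $\mathbb R^0$, so

$$R(S)\times R(S')\subset R(S\times S')\quad\text{if }S'\text{ has a hypertangent vector at }0. \tag{3.1}$$

Hence $u=((u_1,0),\dots,(u_k,0))$ belongs to $R(E)$, where $E=E_1\times\dots\times E_k$. Since $d_{S_i}(tu_i)\le2d_E(tu)$ for each $i$, the first case applies to $E$ and $u$. □

**Theorem 3.2.** *For each chain cone $R$ there is a unique invariant filter $\mathcal F$ such that:*

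(a) *$R(S)\subset A_{\mathcal F}(S)$ for all closed sets $S\ni0$;*

(b) *$R(\operatorname{epi}g)=A_{\mathcal F}(\operatorname{epi}g)$ for all Lipschitz functions $g$ with $g(0)=0$.*

*If, in addition, $(v,0)\in R(\operatorname{epi}d_S)$ always implies $v\in R(S)$, then $R=A_{\mathcal F}$.*

*Proof.* For $u\in R(S)$ and $\varepsilon>0$, call the set

$$L(S,u,\varepsilon)=\{k\mid d_S(tu)<\varepsilon t\text{ for all }t\in J_k\}$$

a *generator*. Let $L_i=L(S_i,u_i,\varepsilon_i)$, $i=1,\dots,p$, be generators, and let $g$ be Lipschitz with $g(0)=0$. We claim that

$$g(tw)\le t\rho\ \text{ for all }t\in J_k\text{ and all large }k\in\textstyle\bigcap_iL_i\quad\Longrightarrow\quad(w,\rho)\in R(\operatorname{epi}g). \tag{3.2}$$

Choose $\eta>0$ with $\eta\|u_i\|\le\varepsilon_i/4$ for all $i$, and let $\Lambda$ be a finite $\eta$-net in $[1/2,2]$. Suppose that $t\in J_k$ and $k\notin L_i$. Then some $\tau\in J_k$ satisfies $d_{S_i}(\tau u_i)\ge\varepsilon_i\tau\ge\varepsilon_it/2$. Since $\tau/t\in[1/2,2]$, it follows that

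$$\max_{\lambda\in\Lambda}d_{S_i}(t\lambda u_i)\ge\varepsilon_it/4 .$$

Now $g(tw)-t\rho$ is bounded above by a constant multiple of $t$. So the premise of (3.2) gives, for a large constant $C$ and all small $t$,

$$g(tw)-t\rho\le C\max_i\max_{\lambda\in\Lambda}d_{S_i}(t\lambda u_i).$$

Each $\lambda u_i$ lies in the cone $R(S_i)$, and Lemma 3.1 proves the claim.

If $\bigcap_iL_i$ were finite, (3.2) with $g=0$ would give $(0,-1)\in R(\operatorname{epi}g)$, contrary to $R\subset T$. The generators and the cofinite sets therefore generate a proper filter $\mathcal F$. Up to finite sets, $L(S,2^ju,2^j\varepsilon)$ equals $L(S,u,\varepsilon)+j$. Thus $\mathcal F$ is invariant, and (a) holds by construction.

To prove (b), let $(w,\rho)\in A_{\mathcal F}(\operatorname{epi}g)$ and $\delta>0$. By (2.1), eventually $g(tw)\le t(\rho+\delta)$. Then (3.2) gives $(w,\rho+\delta)\in R(\operatorname{epi}g)$. Since $R(\operatorname{epi}g)$ is closed, it contains $(w,\rho)$.

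Uniqueness follows from (b) and (2.2). The last assertion follows from (a), (b) and (2.1), applied to $d_S$. □

Each chain cone also has a best partner for the mixed rules. We state this for the first rule in (1.1).

**Proposition 3.3.** *Let $R$ and $\mathcal F$ be as in Theorem 3.2. Suppose that a rule $R'$ satisfies $R(G)\circ R'(H)\subset T(G\circ H)$ under the hypotheses of Definition 1.1(b). Then $R'\subset T_{\mathcal F}$.*

*Proof.* Suppose that $v\in R'(S)\setminus T_{\mathcal F}(S)$. There are $\varepsilon>0$ and $L\in\mathcal F$ with $d_S(tv)\ge\varepsilon t$ for all $t\in S_L$. By (2.2) and Theorem 3.2(b), $(1,0)\in R(\operatorname{epi}d_{S_L})$. Composing through $\mathbb R^0$ as in (3.1), we get

$$(v,1,0)\in T(S\times\operatorname{epi}d_{S_L}).$$

So there are $t_j\to0^+$ with $d_S(t_jv)=o(t_j)$ and $d_{S_L}(t_j)=o(t_j)$. Choose $\tau_j\in S_L$ with $\tau_j/t_j\to1$. Then $d_S(\tau_jv)=o(\tau_j)$, a contradiction. □

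We can now prove Theorem 1.3(a). Call $R$ *Borel* if the compact sets $S\subset\mathbb R$ with $0\in S$ and $1\in R(S)$ form a Borel set for the Hausdorff metric.

**Corollary 3.4.** *The maximal chain cones are the cones $A_{\mathcal F}$ for which $\mathcal F$ is a maximal invariant filter. Every chain cone is contained in one of them. There are exactly $2^{\mathfrak c}$ of them, none is Borel, and their intersection is $M$.*

*Proof.* The first two assertions follow from Theorem 3.2, (2.2) and Zorn's lemma. For the rest, observe that a family of sets lies in an invariant filter precisely when all finite intersections of translates of its members are infinite. This holds, in particular, for a single thick set.

*Cardinality.* Take disjoint intervals $I_j\subset\mathbb N$ whose lengths tend to infinity. For a free ultrafilter $\mathcal U$ on $\mathbb N$, the sets $\bigcup_{j\in U}I_j$, $U\in\mathcal U$, are thick and closed under finite intersections. They therefore lie in a maximal invariant filter. Distinct ultrafilters contain disjoint sets, so they give distinct filters. There are $2^{\mathfrak c}$ free ultrafilters, and at most that many filters.

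*Measurability.* The map $L\mapsto S_L$ is continuous on $\{0,1\}^{\mathbb N}$. If $A_{\mathcal F}$ is Borel, then so is $\mathcal F$, by (2.2). We use Talagrand's theorem [13]: if a proper filter contains the cofinite sets and has the Baire property, then $\mathbb N$ splits into consecutive finite intervals $I_j$ such that each member of the filter meets all but finitely many $I_j$.

After merging intervals, we may assume that their lengths tend to infinity. Let $L$ be the union of the $I_j$ with $j\not\equiv0\pmod4$. A finite intersection of translates of $L$ contains $I_j$ for all large $j\equiv2\pmod4$, so it meets each member of $\mathcal F$ in an infinite set. If $\mathcal F$ were maximal, it would contain $L$. This is impossible, since $L$ misses infinitely many $I_j$.

*Intersection.* It suffices to show that $\mathcal S$ is the intersection of the maximal invariant filters. Every member of an invariant filter is thick, so it meets every member of $\mathcal S$ in an infinite set. Hence each maximal invariant filter contains $\mathcal S$.

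Conversely, let $L\notin\mathcal S$. For some $m$, the set $L'=\bigcap_{j=0}^{m}(L-j)$ has a thick complement. This complement belongs to a maximal invariant filter. That filter cannot contain $L'$, so it cannot contain $L$. □

## 4. THE LARGEST CHAIN CONE DETERMINED BY TANGENT SETS

Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz with $f(0)=0$, and put $f_t(z)=f(tz)/t$. Note that $(f_s)_t=f_{st}$. Let $\Omega(f)$ be the set of cluster points of $f_t$ as $t\to0^+$, for locally uniform convergence. By the Arzelà–Ascoli theorem, $\Omega(f)$ is nonempty and compact. It is invariant under the jointly continuous action $\phi\mapsto\phi_t$, and $\Omega(f_\lambda)=\Omega(f)$ for every $\lambda>0$.

The standard relations between set convergence, distance functions and epi-convergence [12, Chapters 4 and 7] give two facts:

- $\Omega(d_S)$ consists of the distance functions of the tangent sets of $S$.
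- The tangent sets of $\operatorname{epi}f$ are the epigraphs of the members of $\Omega(f)$.

A function $\phi\in\Omega(f)$ is *uniformly recurrent* if it belongs to a minimal nonempty compact invariant set $\mathcal K$. Let $\Omega_0(f)$ be the set of these functions. A tangent set is called uniformly recurrent if its distance function is.

Suppose that an open set $U$ meets a minimal set $\mathcal K$. By minimality, every orbit in $\mathcal K$ meets $U$. By compactness, there are $\lambda_1,\dots,\lambda_p>0$ such that

$$\text{for every }\psi\in\mathcal K,\text{ some }\psi_{\lambda_i}\text{ lies in }U. \tag{4.1}$$

Applying this to the dilates of $\psi$, we obtain $K>1$ such that

$$\text{for every }\psi\in\mathcal K,\text{ each interval }[b,Kb]\text{ contains some }\tau\text{ with }\psi_\tau\in U. \tag{4.2}$$

In view of (2.1), the epiderivatives of a locally Lipschitz function defined by $M$ and $P$ are

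$$f^M(x;v)=\limsup\nolimits_{\mathcal S}\frac{f(x+tv)-f(x)}t,\qquad f^P(x;v)=\liminf\nolimits_{\mathcal S}\frac{f(x+tv)-f(x)}t .$$

They lie between the lower and upper Dini derivatives: $f^T\le f^P\le f^M\le f^A$.

**Lemma 4.1.** *If $f$ is Lipschitz and $f(0)=0$, then*

$$f^M(0;v)=\sup_{\phi\in\Omega_0(f)}\phi(v),\qquad f^P(0;v)=\inf_{\phi\in\Omega_0(f)}\phi(v).$$

*Consequently, $M(S)$ is the intersection of the uniformly recurrent tangent sets of $S$, and $P(S)$ is the closure of their union.*

*Proof.* We prove the first formula. The second follows by changing the sign of $f$, and the last assertion is the case $f=d_S$.

Suppose that $f_t(v)\le c$ eventually for $\mathcal S$, and that $\phi(v)>c$ for some $\phi\in\Omega_0(f)$. Take $K$ from (4.2) for $U=\{\psi\mid\psi(v)>c\}$, and take $K'$ from (2.3). Let $t_j\to0^+$ with $f_{t_j}\to\phi$. For large $j$, the interval $[t_j,K't_j]$ contains an interval $[b_jt_j,Kb_jt_j]$ on which $f_t(v)\le c$. Along a subsequence $b_j\to b\ge1$, and then $\phi_\tau(v)\le c$ on $[b,Kb]$. This contradicts (4.2), so the supremum is at most $f^M(0;v)$.

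Now let $c<f^M(0;v)$. Then (2.3) fails for the property $f_t(v)\le c$. So there are $K>1$ and intervals in $(0,1]$, with endpoint ratios tending to infinity, in which every subinterval $[b,Kb]$ contains some $t$ with $f_t(v)>c$. Their geometric midpoints $t_j$ tend to $0$, and any cluster point $\psi$ of $f_{t_j}$ satisfies

$$\max_{b\le\tau\le Kb}\psi_\tau(v)\ge c\quad\text{for all }b>0 .$$

The members of $\Omega(f)$ with this property form a nonempty compact invariant set. This set contains a minimal set, and that minimal set has a member $\phi$ with $\phi(v)\ge c$. □

The next lemma shows how little $\Omega(f)$ says about the scales at which its members appear. Without changing $\Omega(f)$, we can make the dilates wait near a minimal set, and leave it only during prescribed ranges of scales.

**Lemma 4.2.** *Let $f$ be Lipschitz with $f(0)=0$, and let $\mathcal K\subset\Omega(f)$ be minimal. Suppose that for every $K>1$, the set $W\subset(0,\infty)$ contains intervals $[a,Ka]$ with $a$ arbitrarily small. Then there is a Lipschitz function $g$ with $g(0)=0$ such that:*

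(a) $\Omega(g)=\Omega(f)$;

(b) *every cluster point of $g_t$, as $t\to0^+$ with $t\notin W$, lies in $\mathcal K$.*

*Proof.* Fix $\phi\in\mathcal K$ and a metric $\varrho$ for locally uniform convergence. Choose $a_j\to0^+$ such that $f_{a_j}\to\phi$ and $\theta_j:=a_{j+1}/a_j\le1/(j+3)$ for $j\ge1$.

We define radii $1=r_1>r_2>\cdots$ and functions $h^m$ recursively. Given $r_{2j-1}$, put $h^{2j-1}=\phi_{1/r_{2j-1}}$. Choose $r_{2j}\le r_{2j-1}/(j+3)$ such that

$$\varrho\big(h^{2j-1}_{r_{2j}},\phi\big)<1/j,\qquad[\theta_jr_{2j},r_{2j}]\subset W .$$

This is possible for the following reason. By (4.2), the first condition holds at some point of every interval of a fixed ratio $K_j$, and $W$ contains arbitrarily small intervals of ratio $K_j/\theta_j$. Now put

$$r_{2j+1}=\theta_jr_{2j},\qquad h^{2j}=f_{a_j/r_{2j}} .$$

Then $h^{2j-1}_{r_{2j-1}}=\phi$, $h^{2j}_{r_{2j}}=f_{a_j}$ and $h^{2j}_{r_{2j+1}}=f_{a_{j+1}}$. Consequently,

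$$r_{m+1}/r_m\to0,\qquad h^{m-1}_{r_m}\to\phi,\qquad h^m_{r_m}\to\phi . \tag{4.3}$$

Set $g(0)=0$, and let $g=h^1$ where $\|z\|\ge r_2$. For $m\ge2$, let $g=h^m$ where $r_{m+1}\le\|z\|\le r_m/2$. Where $r_m/2\le\|z\|\le r_m$, let

$$g(z)=\chi(z)h^{m-1}(z)+(1-\chi(z))h^m(z),\qquad\chi(z)=2\|z\|/r_m-1 .$$

All the $h^m$ vanish at $0$ and share a Lipschitz constant $\ell$ with $f$. On this last shell, $|h^{m-1}-h^m|\le2\ell r_m$ and $\chi$ is $2/r_m$-Lipschitz. Hence $g$ is $5\ell$-Lipschitz.

For $0<t\le1$, define $m=m(t)$ by $r_{m+1}<t\le r_m$. We claim that

$$g_t-h^{m(t)}_t\to0\quad\text{as }t\to0^+ . \tag{4.4}$$

The functions are equi-Lipschitz, so it suffices to check this at each $z\neq0$. For small $t$, (4.3) gives $r_{m+2}\le t\|z\|\le r_{m-1}/2$. There are three cases.

- If $r_{m+1}\le t\|z\|\le r_m/2$, the difference at $z$ is zero.
- If $t\|z\|>r_m/2$, then $g(tz)$ lies between $h^{m-1}(tz)$ and $h^m(tz)$, and $r_m/t\le2\|z\|$. The difference is at most
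$$2\|z\|\sup_{\|w\|\le\|z\|}\big|h^{m-1}_{r_m}(w)-h^m_{r_m}(w)\big| .$$
- If $t\|z\|<r_{m+1}$, then $g(tz)$ lies between $h^m(tz)$ and $h^{m+1}(tz)$, and $r_{m+1}/t\le1$. The difference is at most
$$\sup_{\|w\|\le1}\big|h^m_{r_{m+1}}(w)-h^{m+1}_{r_{m+1}}(w)\big| .$$

Both bounds tend to zero by (4.3), which proves (4.4).

When $m(t)$ is odd, $h^{m(t)}_t\in\mathcal K\subset\Omega(f)$. When $m(t)=2j$, we have $t\in W$, and $h^{2j}_t$ runs through all the functions $f_\tau$ with $a_{j+1}<\tau\le a_j$. Both (a) and (b) now follow from (4.4). □

This yields a characterization of $f^M$ that mentions neither filters nor recurrence.

**Theorem 4.3.** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz with $f(0)=0$. For every $v$,*

$$f^M(0;v)=\sup\ \big(\max\{f^1,\dots,f^k\}\big)^T(0;v),$$

*where the supremum is over all finite families of Lipschitz functions with $f^i(0)=0$ and $\Omega(f^i)=\Omega(f)$.*

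*Proof.* An upper limit along a filter commutes with finite maxima. For any such family, Lemma 4.1 therefore gives

$$(\max_if^i)^T(0;v)\le(\max_if^i)^M(0;v)=\max_i\,(f^i)^M(0;v)=f^M(0;v).$$

For the reverse inequality, let $c<f^M(0;v)$. By Lemma 4.1, some minimal set $\mathcal K\subset\Omega(f)$ contains a function $\phi$ with $\phi(v)>c$. By (4.1), there are $\lambda_1,\dots,\lambda_p$ such that $\mathcal K$ lies in the open set

$$V=\{\psi\mid\max_i\psi_{\lambda_i}(v)>c\}.$$

Put $W=\{t\mid f_t\in V\}$, and choose $t_j\to0^+$ with $f_{t_j}\to\phi$. For each $K>1$ we have $f_{\tau t_j}\to\phi_\tau\in\mathcal K$ uniformly for $1\le\tau\le K$. So $[t_j,Kt_j]\subset W$ for large $j$, and Lemma 4.2 applies.

The resulting function $g$ satisfies $g_t\in V$ for all small $t\notin W$. Thus, for every small $t$, either $f_t$ or $g_t$ lies in $V$. In other words, one of the $2p$ functions $f_{\lambda_i},g_{\lambda_i}$ exceeds $ct$ at the point $tv$. Each of these functions has cluster set $\Omega(f)$, and the lower Dini derivative of their maximum in the direction $v$ is at least $c$. □

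*Proof of Theorem 1.3(b).* By §2, $M$ is a chain cone. By Lemma 4.1, it is determined by tangent sets.

Let $R$ be another such chain cone, with filter $\mathcal F$, and let $v\in R(S)$. Put $f=d_S$. Lemma 3.1 gives $(v,0)\in R(\operatorname{epi}f)$. Take any family $f^1,\dots,f^k$ as in Theorem 4.3. Each $\operatorname{epi}f^i$ has the same tangent sets as $\operatorname{epi}f$, so

$$(v,0)\in R(\operatorname{epi}f^i)=A_{\mathcal F}(\operatorname{epi}f^i).$$

By (2.1), $\limsup_{\mathcal F}\max_if^i(tv)/t\le0$, and hence $(\max_if^i)^T(0;v)\le0$. Theorem 4.3 now gives $f^M(0;v)\le0$. This says that $v\in M(S)$. □

## 5. COMPOSITIONS WITH ISOTONE FUNCTIONS

A function on $\mathbb R^m$ is *isotone* if it is nondecreasing in each coordinate. The chain rule for isotone outer functions in [16, Theorem 4.7] uses the adjacent epiderivatives of the inner functions. For locally Lipschitz data there is a recurrent version.

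**Theorem 5.1.** *Let $X$ be a real normed space and let $h=(h_1,\dots,h_m):X\to\mathbb R^m$ be Lipschitz near $x$. Let $g$ be Lipschitz and isotone near $h(x)$. Fix $v\in X$ and put $r=(h_1^M(x;v),\dots,h_m^M(x;v))$. Then*

$$(g\circ h)^M(x;v)\le g^M(h(x);r),\qquad(g\circ h)^P(x;v)\le g^P(h(x);r).$$

*Both inequalities are equalities if $h_i^P(x;v)=h_i^M(x;v)$ for every $i$.*

*Proof.* Let $\varepsilon>0$. Eventually for $\mathcal S$, we have $h_i(x+tv)\le h_i(x)+t(r_i+\varepsilon)$ for all $i$ at once. If $\ell$ is a Lipschitz constant for $g$, then eventually

$$g(h(x+tv))\le g(h(x)+tr)+\ell\varepsilon t .$$

Subtract $g(h(x))$, divide by $t$, and take upper or lower limits along $\mathcal S$. Then let $\varepsilon\to0^+$. Under the additional assumption the opposite estimate, with $-\ell\varepsilon t$, also holds eventually. □

If $g$ is directionally differentiable at $h(x)$, we obtain

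$$(g\circ h)^T(x;v)\le g'\big(h(x);h_1^M(x;v),\dots,h_m^M(x;v)\big).$$

This bound is never weaker than the one in [16], since $h_i^M\le h_i^A$. Theorem 4.3 shows that it cannot be improved further on $\mathbb R^n$. More precisely, if an upper bound assigned to each function depends only on its cluster set and is valid for all finite maxima, then it is at least $h^M$.

Convex kernels convert Theorem 5.1 into a multiplier rule. For $h:\mathbb R^n\to\mathbb R$ Lipschitz near $x$, the kernel $M^\infty(\operatorname{epi}h)$ is the epigraph of

$$h^{M^\infty}(x;v)=\sup_w\,[h^M(x;v+w)-h^M(x;w)] .$$

This function is finite and sublinear, and it majorizes $h^M(x;\cdot)$. Let $\partial_Mh(x)$ be the set of its linear minorants. Since

$$h^M(x;v+w)-h^M(x;w)\le\limsup_{t\to0^+}\frac{h(x+tw+tv)-h(x+tw)}t,$$

the set $\partial_Mh(x)$ is contained in the Michel–Penot subdifferential [10].

**Corollary 5.2.** *Let $h_0,\dots,h_m:\mathbb R^n\to\mathbb R$ be Lipschitz near $x$. Suppose that $x$ is a local minimizer of $h_0$ subject to $h_i\le0$, and that $h_i(x)=0$, for $i=1,\dots,m$. Then $\max_{0\le i\le m}h_i^M(x;v)\ge0$ for all $v$, and*

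$$0\in\operatorname{conv}\bigcup_{i=0}^m\partial_Mh_i(x).$$

*Proof.* The function $\max\{h_0-h_0(x),h_1,\dots,h_m\}$ has a local minimum at $x$. The first assertion follows from Theorem 5.1. Hence the maximum of the finite sublinear functions $h_i^{M^\infty}(x;\cdot)$ is nonnegative. Its subdifferential at $0$ contains $0$ and equals the stated convex hull. □

**Example 5.3.** The set

$$L=\bigcup_{m\ge12}\ \bigcup_{j\ge1}\{j2^m,\dots,j2^m+m-1\}$$

is thickly syndetic. Its upper density is at most $\sum_{m\ge12}m2^{-m}<0.01$. By (2.2),

$$A(S_L)=\{0\},\qquad M(S_L)=T(S_L)=[0,\infty).$$

Thus $M\neq A$. Under its kernel hypothesis, Theorem 2.3 gives $T(G)\circ T(H)\subset T(G\circ H)$ whenever $M=T$ for both graphs. The example shows that this condition is strictly weaker than $A=T$.

Next, let $Z=S_L\cup(-\infty,0]$ and define $h(z)=-z+6d_Z(z)$. At the midpoint $t$ of each $J_k$ with $k\notin L$, we have $h(t)\ge t$. Therefore

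$$h^A(0;v)\ge|v|,\qquad h^M(0;v)=-v,\qquad\partial_Mh(0)=\{-1\}.$$

The same formulas hold for any thickly syndetic $L$ with infinite complement.

Consider minimizing one such function subject to a second being nonpositive. Any bound for their maximum that uses the adjacent derivative of either function is at least $|v|$, so it detects no descent direction at $0$. The Michel–Penot multiplier rule also holds at $0$. Corollary 5.2 shows that $0$ is not a local minimizer.

## 6. CONCLUSION

The chain rules of [16] belong to a family indexed by the invariant filters of scales. In finite dimensions this family contains every maximal chain cone, although none of the maximal ones is Borel. Two different requirements select the recurrent cone: it is the common part of all maximal chain cones, and it is the largest chain cone determined by tangent sets.

We have proved these extremal properties only in finite dimensions. We also leave open whether there is a smallest directional derivative, bounded below by $f^T$ and determined by $\Omega(f)$, when the rule for finite maxima is replaced by the sum rule alone.
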